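# Which logics between always-until and LTLf are finitely axiomatizable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A handful of axioms suffices for linear temporal logic on finite traces (LTLf), and Campbell and Greenberg expect their proof of this fact to carry over to other temporal logics. We show that it cannot carry over even to all fragments of LTLf: the logic of next and the single pattern $\Box(p\Rightarrow q\,\mathcal W\,r)$ has no finite Hilbert system. We then classify all logics that express this pattern and are generated by next and finitely many LTLf-definable connectives. Such a logic has a finite system of schematic axioms and rules exactly when one of its connectives has a *latch*, a decidable property of its automaton.

## 1. Introduction

Campbell and Greenberg [2] axiomatize LTLf with six temporal axioms and rules. They start from Kröger and Merz's proof for next ($\circ$) and always ($\Box$) [10], add weak until ($\mathcal W$), and force models to be finite. They suggest that other temporal logics can be treated in the same way, once suitable axioms are found.

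Must finitely many suitable axioms exist? The first place to look is between the two languages just mentioned. Every logic there is decidable and embeds in LTLf. But a proof needs invariants, and a fragment may be able to state a fact without being able to state its invariant. Two connectives turn out to govern this gap:

$$\mathsf G(p,q,r)=\Box(p\Rightarrow q\,\mathcal W\,r),\qquad \mathsf N(p,q)=p\wedge\circ(\neg p\ \mathcal U\,(p\wedge q)).$$

We call the first *always-until*. The second says that $p$ holds now and will hold again, and that $q$ holds the next time it does.

**Theorem 1 (Dichotomy).** *Let $\mathcal C$ be a finite set of LTLf-definable connectives that contains $\circ$ and, with the Boolean connectives, expresses $\mathsf G$. The following are equivalent.*

1. *The finite-trace logic of $\mathcal C$ has a finite, sound and complete Hilbert system.*
2. *Some connective in $\mathcal C$ has a latch (Definition 3).*
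3. *$\mathcal C$ expresses $\circ^d\,\mathsf N(p,q)$ for some $d\geq0$.*

Our contributions are these:

- A lower bound (Section 4.1). If such a $\mathcal C$ has no latch, there are valid formulae with $O(n)$ temporal connectives whose every derivation uses a single axiom or rule with $\Omega(n)$ of them.
- A completeness proof for every such $\mathcal C$ with a latch (Section 4.2), and a procedure that decides between the two cases (Section 5).
- Examples (Section 4.3). No finite collection of further LTLf patterns $\Box\psi$ repairs the logic of $\circ$ and $\mathsf G$. Finite axiomatizability can also hold on infinite traces and fail on finite ones.

## 2. Related work

Pucella [13], Roşu [15], and Campbell and Greenberg [2] give finite systems for full LTLf. These are the closest results to ours. Fragments of temporal logic have been classified by complexity (see [1]) and by expressiveness, the latter through forbidden patterns in automata that read backwards [4]. A latch is a pattern of that kind. We know of no earlier finite set of LTLf-definable connectives whose logic was shown to have no finite axiomatization.

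Our lower bound builds a set of formulae that is closed under all small rules but omits a validity. This strategy is familiar from dependency theory [3]. Mayr's theorem that the six-element Brandt monoid is not finitely related [11] is a similar failure of local consistency. The separation of small from large counters in Lemma 7 follows an idea of Rackoff [14].

The connective $\mathsf N$ is a strong form of Kröger's *atnext* [9], guarded by its own trigger. Lemma 14 is a factorization argument in the tradition of Simon [16], Colcombet's deterministic variant [5], and the local divisor method [7]. We need a version that follows from finitely many laws about $\mathsf N$.

### 2.1. Applications

Finite-trace specifications are often assembled from a fixed catalogue of templates, as in the process modeling language Declare (see [6]). Its *alternate response* template, together with next, already falls under our lower bound (Corollary 18). A finite calculus for it therefore needs connectives of a different shape.

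## 3. Modeling fragments

Traces are finite and non-empty. As in [2], $\circ$ is strong next and $\mathsf{end}=\neg\circ\top$.

**Definition 2 (Fragments and Hilbert systems).** A $k$-ary *connective* $C$ is given by an LTLf formula in $k$ variables. Its language $L_C$ is the set of words over $\{0,1\}^k$ that satisfy this formula at their first position. The formula $C(\vec\phi)$ holds at a position iff the values of $\vec\phi$ from there on spell a word in $L_C$.

A *signature* $\mathcal C$ is a finite set of connectives containing $\circ$. We call its members *temporal*. Its formulae are built from variables, $\bot$, $\Rightarrow$ and $\mathcal C$. It *expresses* every formula equivalent to one of these.

A *rule* has finitely many premises, possibly none, and a conclusion. It may be used under any substitution. It is *admissible* if each instance with valid premises has a valid conclusion. A *Hilbert system* is a set of rules.

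Every rule of a sound and complete system is admissible.

**Definition 3 (Latches).** Write $y\equiv y'$ if $xy\in L_C\Leftrightarrow xy'\in L_C$ for all words $x$. A *latch* for $C$ consists of a letter $c$ and words $z_0,z_1,r_0,r_1,v$ such that, for all $b,b'\in\{0,1\}$,

$$cz_b\equiv z_b,\qquad vz_b\in L_C\iff b=1,\qquad r_b\,v\,z_{b'}\equiv z_b.$$

Reading from right to left, $c$ holds a bit, $v$ displays it, and $r_b$ then overwrites it. We may assume that $v$ is non-empty, by replacing it with $vc$. Weak until has a latch: take $c=v=(1,0)$ and $z_b=r_b=(0,b)$.

We use three standard facts [7, 12]. Recall that elements of a monoid are $\mathcal R$-, $\mathcal L$- or $\mathcal J$-equivalent when they generate the same right, left or two-sided ideal.

- **(M1)** Finitely many LTLf-definable languages over one alphabet are recognized by a morphism onto a finite monoid $M$ that is *aperiodic*: $x^\kappa=x^{\kappa+1}$ whenever $\kappa\ge|M|$.
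- **(M2)** In a finite monoid, $xy\,\mathcal J\,x$ implies $xy\,\mathcal R\,x$, and $xy\,\mathcal J\,y$ implies $xy\,\mathcal L\,y$.
- **(M3)** In a finite aperiodic monoid, elements that are both $\mathcal R$- and $\mathcal L$-equivalent are equal.

A *ray* is a sequence of valuations indexed by the integers $t\le0$. Each position has a finite future, so formulae have their usual meaning. A formula is valid iff it holds everywhere on every ray.

**Lemma 4 (Admissible rules hold on rays).** *Suppose each variable of an admissible rule is constant far enough to the left on a ray. If the premises hold everywhere on that ray, so does the conclusion.*

*Proof.* Each variable defines a finite or cofinite set of positions. Substitute for it a Boolean combination of the formulae $\circ^j\mathsf{end}$ that defines the same set. At $j$ steps from the end of any trace, a substituted formula has the value that the original has at position $-j$ of the ray. So the substituted premises are valid. Hence so is the substituted conclusion. ∎

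## 4. The dichotomy

We prove (1)⇒(2) in Theorem 11, (2)⇒(3) in Lemma 12, and (3)⇒(1) in Theorem 16.

### 4.1. Incompleteness without a latch

Our hard formulae say that moving tokens around a graph never creates a new token. We compare $n$ traces, the $i$th of which cheats once, at vertex $i$. Any one occurrence of a connective can detect only boundedly many of these cheats (Lemmas 7–9). We assign truth values by following the remaining traces (Lemma 10), and no small rule can tell that anything is wrong.

**Definition 5 (Token paths).** Take two *hubs* and $2n$ *cells* $1,\dots,2n$, with an edge between each hub and each cell. A *state* $(X,O)$ consists of a set $X$ of vertices carrying tokens and a set $O$ of pairwise disjoint *open* edges, each meeting $X$ in exactly one vertex.

For each edge $\varepsilon$ and endpoint $u\in\varepsilon$, the alphabet $\Sigma$ has two letters:

- the *test* $?(\varepsilon,u)$, enabled when $X\cap\varepsilon=\{u\}$;
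- the *move* $!(\varepsilon,u)$, enabled when $\varepsilon\in O$.

Either letter replaces $X$ by $(X\setminus\varepsilon)\cup\{u\}$, leaves $\varepsilon$ open, and closes all other edges that meet $\varepsilon$.

There are also two kinds of *silent* step: closing an open edge, and *toggling* the presence of a token at a cell that lies on no open edge. A *$T$-path* is a sequence of steps that toggles only cells in $T$. An *honest* path toggles none. The *label* of a path is its sequence of letters.

When the endpoints of an edge have different contents, a test followed by a move swaps them. Transpositions along the edges of a connected graph generate all permutations. Hence honest paths join any two states with equally many tokens, and for $T\ne\emptyset$, $T$-paths join any two states.

Put $A=(\{1,\dots,n\},\emptyset)$ and $A'=(\{1,\dots,n+1\},\emptyset)$. Let $e$ be the label of an honest loop at $A$ that traverses every honest path with $n$ tokens and at most $n$ steps. Choose $e'$ likewise at $A'$, for $n+1$ tokens. Every letter of $\Sigma$ occurs in $e$.

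We use the letters of $\Sigma$, together with $\mathsf{start}$ and $\mathsf{stop}$, as propositional variables. For each vertex $u$ and each edge $\varepsilon$ we form a constraint $\mathsf G(\alpha,\neg\beta,\gamma)$, read "after $\alpha$, no $\beta$ until $\gamma$". Each entry below denotes a disjunction.

| Constraint | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| $V_u$ | all $?(\{u,u'\},u')$ and $!(\{u,u'\},u')$; also $\mathsf{start}$ if $u\notin\{1,\dots,n\}$ | all $?(\varepsilon,u)$; also $\mathsf{stop}$ if $u\in\{1,\dots,n+1\}$ | all $!(\varepsilon,u)$ |
| $E_\varepsilon$ | $\mathsf{start}$, and all letters on other edges meeting $\varepsilon$ | moves on $\varepsilon$ | tests on $\varepsilon$ |

Let $\mathsf{excl}$ say that at most one of these variables is true, and put

$$\theta_n=\neg\Big(\mathsf{start}\wedge\Box\,\mathsf{excl}\wedge\Diamond\,\mathsf{stop}\wedge\bigwedge_uV_u\wedge\bigwedge_\varepsilon E_\varepsilon\Big).$$

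Since $\Box\phi=\mathsf G(\top,\phi,\bot)$, this formula uses $6n+4$ instances of $\mathsf G$, all with propositional arguments.

**Lemma 6 (Tokens are not created).** *$\theta_n$ is valid.*

*Proof.* Suppose a trace satisfies the conjunction. Consider its first $\mathsf{stop}$ and the last $\mathsf{start}$ before that. Begin with $X=\{1,\dots,n\}$, and at each intervening letter update $X$ as in Definition 5.

If $u\notin X$, the latest event that is $\mathsf{start}$ or lies on an edge containing $u$ belongs to the $\alpha$ of $V_u$, and no $\gamma$ has occurred since. So $?(\varepsilon,u)$ occurs only when $u\in X$. For the same reason, $X\supseteq\{1,\dots,n+1\}$ at $\mathsf{stop}$.

Before a move on $\varepsilon$, consider the latest event that is $\mathsf{start}$ or lies on an edge meeting $\varepsilon$. By $E_\varepsilon$ it lies on $\varepsilon$ itself, so $|X\cap\varepsilon|=1$. Thus neither tests nor moves increase $|X|$, a contradiction. ∎

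**Lemma 7 (Most cheats can be imitated honestly).** *For every $\kappa$ there is an $f$ with the following property. Let $n>f$ and let $h:\Sigma^*\to M$ be a morphism with $|M|\le\kappa$. Then there is a set $T$ containing all but at most $f$ cells such that, for each label $w$ of a $T$-path and each $k\in\{n,n+1\}$, some honest path with $k$ tokens and at most $n$ steps has a label with image $h(w)$.*

*Proof.* The *type* of a cell is the tuple of images of its eight letters. There are at most $\kappa^8$ types. Put

$$B(s)=\kappa\,2^{s+2}(s+\kappa^8+1)^2.$$

Start with $S=\emptyset$. While some type has between $1$ and $B(|S|)+1$ cells outside $S$, add those cells to $S$. This happens at most $\kappa^8$ times, so at the end $|S|\le s_0$ for some $s_0$ depending only on $\kappa$. Set $f=s_0+2B(s_0)+4$ and $B=B(|S|)$. Let $T$ consist of the remaining cells. Each type that occurs in $T$ occurs there at least $B+2$ times.

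The *view* of a state records $X\setminus T$ and the open edge at each hub, except that a cell of $T$ is recorded only by its type. There are at most $B/\kappa$ views. If two moments of a $T$-path have the same view and the same image of the label so far, delete the steps between them. Repeating this leaves fewer than $B$ steps, with total image $h(w)$, each beginning in the view where its predecessor ends.

We replay these steps honestly, preserving views and images of letters. For initially open edges into $T$, choose distinct cells of the recorded types, with contents opposite to those of their hubs. Then proceed as follows.

- Skip toggles. Copy closings at the same hub, and copy letters at cells of $S$.
- Replay a move at a cell of $T$ on the edge currently open at the same hub. Its cell has the same type.
- Replay a test at a cell of $T$ on an unused cell of the same type. Declare that cell's initial content to be opposite to the hub's current content. If the original test closed the other hub's edge, close it silently.

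The replay has fewer than $2B\le n$ steps and uses at most $B+2$ cells of $T$. It prescribes the initial contents of at most $|S|+B+4\le n$ vertices. At least $n+2$ cells remain untouched, and we fill enough of them to reach $k$ tokens. ∎

**Lemma 8 (Bridges look alike).** *In Lemma 7, suppose $M$ is aperiodic. Then $h(ewe')$ is the same for all labels $w$ of $T$-paths from $A$ to $A'$, and it is $\mathcal L$-equivalent to $h(e')$.*

*Proof.* The word $ewe'$ labels a $T$-path. By Lemma 7, its image is also the image of a factor of $e$ and of a factor of $e'$. It is therefore $\mathcal J$-equivalent to both $h(e)$ and $h(e')$. By (M2) it is $\mathcal R$-equivalent to the first and $\mathcal L$-equivalent to the second. By (M3) this determines it. ∎

Lemma 8 controls what a connective says before $e$ begins. Because connectives nest, we must also control what it says along the path. This is the only place where we use the absence of a latch.

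For $a\in\Sigma$, let $Q_a$ be the set of states in which an $a$-step can end. If $a$ is the empty word, let $Q_a$ be the set of all states.

**Lemma 9 (Without a latch, outputs are local).** *Let $C$ have no latch, and let the surjective morphism $\eta:\Delta^*\to M$ recognize $L_C$, with $M$ aperiodic and $|M|\le\kappa$. Let $c\in\Delta$, and let $w\mapsto\overline w$ be a morphism $\Sigma^*\to\Delta^*$ under which the image of every letter begins with $c^\kappa$. Let $n>f$, and take $T$ from Lemma 7 for $h(w)=\eta(\overline w)$.*

*Fix $z\in\Delta^*$, a letter or empty word $a$, and a suffix $v$ of $\overline a$. Then the truth of*

$$v\,\overline{ye'}\,z\in L_C$$

*is the same for all labels $y$ of $T$-paths from $Q_a$ to $A'$.*

*Proof.* First suppose that $y_0$ and $y_1$ label paths from the same state of $Q_a$, and that only $y_1$ gives a member of $L_C$. Put $z_b=\overline{y_be'}\,z$. These words begin with $c^\kappa$, so $cz_b\equiv z_b$.

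Choose $x$ so that $xa$ labels a $T$-path from $A$ to that state. By Lemma 8,

$$\mu:=h(exay_0e')=h(exay_1e')\quad\text{and}\quad\mu\,\mathcal L\,h(e').$$

Hence there are words $\rho_b$ with $\eta(\rho_b)\mu=h(y_be')$. Define $r_b$ by $r_bv=\rho_b\,\overline{exa}$. Then $\eta(r_bvz_{b'})=\eta(z_b)$ for all $b,b'$. We have found a latch, a contradiction.

So each state of $Q_a$ has a well-defined answer, and two states that admit a common $y$ have the same answer. They admit a common $y$ if a silent step leads from one to the other. They also do if they differ only in which endpoint of an open edge carries the token, since a move on that edge takes both to the same state.

If $a$ is $?(\varepsilon,u)$ or $!(\varepsilon,u)$, then $Q_a$ consists of the states with $\varepsilon\in O$ and $X\cap\varepsilon=\{u\}$. If $a$ is empty, put $\varepsilon=\emptyset$. Without leaving $Q_a$ or changing the answer, we can close all open edges other than $\varepsilon$. We can then toggle a cell of $T\setminus\varepsilon$. We can also swap different contents along any edge disjoint from $\varepsilon$, by opening it, switching its token and closing it. The graph without the vertices of $\varepsilon$ is connected, and $T\setminus\varepsilon\neq\emptyset$. These operations therefore link all states of $Q_a$. ∎

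Now fix a signature without a latch. Let $\kappa$ bound the sizes of the monoids that (M1) gives for its connectives. Take $f$ from Lemma 7, and let $n>f$. Let $\phi_1,\dots,\phi_J$ list a set of formulae closed under subformulae, with subformulae listed first.

For $1\le i\le n$, let $w_i$ be the word of two tests and two moves that carries a token from cell $i$ through the first hub to cell $n+1$. With a final closing and a toggle of $i$, it labels an $\{i\}$-path from $A$ to $A'$.

We turn the word

$$\mathsf{start}\ \ e\ w_i\ (e')^J\ \ \mathsf{stop}$$

into a ray $K_i$. Each symbol becomes a *block* of $(J+1)\kappa$ positions, and that symbol is true at the block's last position. All other values are false, including those to the left of the first block. The *offset* of a position is its distance from the last position of its block. For $0\le s\le J$, the *zone* $Z_s$ consists of the blocks of $e\,w_i\,(e')^{J-s}$. It occupies the same positions for every $i$.

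At the $\mathsf{start}$ position, $K_i$ satisfies every conjunct in $\theta_n$ other than $V_i$. Indeed, along the path a closed edge can be reopened only by a test on it, and an empty vertex $u\ne i$ can be filled only by a move to it.

**Lemma 10 (Majority labelings).** *There are truth values $\lambda_i(\phi_s,t)$, for $1\le i\le n$, $1\le s\le J$ and $t\le0$, with the following properties.*

- *(a) Outside $Z_s$, the value $\lambda_i(\phi_s,t)$ is independent of $i$. It is constant far enough to the left.*
- *(b) Inside $Z_s$, at offset $j$ of a block for the letter $a$, it equals $g_s(a,j)$. The function $g_s$ is independent of $i$ and takes a single value on all pairs with $j\ge s\kappa$.*
- *(c) Each $\lambda_i$ agrees with $K_i$ on variables and respects $\bot$ and $\Rightarrow$. If $\phi_s=C(\vec\psi)$ with $C$ temporal, then for all but at most $f$ indices $i$, the sequence $\lambda_i(\phi_s,\cdot)$ results from applying $C$ to $\lambda_i(\vec\psi,\cdot)$.*

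*Proof.* By induction on $s$. Properties (a) and (b) survive shrinking the zone and raising the threshold on $j$. So variables and Boolean connectives are immediate.

Let $\phi_s=C(\vec\psi)$. By (b), the labels of $\vec\psi$ on a block for $a$ in $Z_{s-1}$ spell a word $\overline a$ that depends only on $a$. All these words have the same letter $c$ at all offsets $\ge(s-1)\kappa$, so they begin with $c^\kappa$. To the right of $Z_{s-1}$, the labels spell a word $z$ that is independent of $i$. Take $T$ as in Lemma 9. For $i\in T$, define $\lambda_i(\phi_s,\cdot)$ by applying $C$. We check three regions.

*To the right of $Z_s$*, the word read by $C$ is independent of $i$.

*To the left of $Z_s$*, that word is $x\,\overline{e\,w_i(e')^{J-s}e'}\,z$, with $x$ independent of $i$. By Lemma 8, its image is the same for all $i\in T$. Far to the left the arguments are constant, so by aperiodicity the result is eventually constant too.

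*Inside $Z_s$*, that word has the form $v\,\overline{ye'}\,z$ of Lemma 9, with $v$ determined by $a$ and $j$. So the result is a function $g_s(a,j)$. If $j\ge s\kappa$, then $v$ begins with $c^\kappa$ and $\eta(v)=\eta(\overline a)$. The word read then has the same image as $\overline{aye'}\,z$. The empty-word case of Lemma 9 shows that all these results agree.

Thus (a) and (b) hold among the indices $i\le n$ in $T$, of which there is at least one. For the at most $f$ other indices, use (a) and (b) as the definition. ∎

**Theorem 11 (Large rules are necessary).** *Let $\mathcal C$ be a signature that expresses $\mathsf G$ and has no latch. There is a constant $f$ such that, for all large $n$, every derivation of $\theta_n$ from admissible rules uses a rule with at least $n/f$ occurrences of temporal connectives, counted before substitution. In particular, $\mathcal C$ has no finite, sound and complete Hilbert system.*

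*Proof.* Suppose a derivation uses only smaller rules. Apply Lemma 10 to all subformulae of its lines. Call $\phi_s$ *endorsed* if $\lambda_i(\phi_s,t)$ is true for all $t$. This does not depend on $i$, by (a), (b) and the fact that every letter occurs in $e$.

Consider a step of the derivation whose premises are endorsed. Each temporal connective in its rule accounts for at most $f$ exceptional indices in (c). So some $i\le n$ is exceptional for none of them. Form a ray by giving each variable of the rule the $\lambda_i$-values of the formula substituted for it. On this ray, every subformula of the rule has the $\lambda_i$-values of its instance. By (a) and Lemma 4, the conclusion is endorsed. By induction, $\theta_n$ is endorsed.

On the other hand, each conjunct in $\theta_n$ has a number of temporal subformulae bounded independently of $n$. For large $n$, we can choose an $i$ that is exceptional for none of them and for which the conjunct is not $V_i$. Then $\lambda_i$ gives that conjunct its actual value in $K_i$, which is true at the $\mathsf{start}$ position. By (a), the labels at this position are independent of $i$. So all conjuncts are labeled true there, and $\theta_n$ is labeled false, a contradiction. ∎

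The bound is optimal up to a constant factor, since $\theta_n$ is itself an admissible axiom with $O(n)$ temporal connectives.

### 4.2. Completeness with a latch

We first turn a latch into $\mathsf N$, up to a delay (Lemma 12). With $\mathsf N$ we can summarize the stretches between marked positions in a finite monoid. Finitely many laws guarantee that any number of such summaries are realized together by one word (Lemma 14). That word will be our countermodel.

**Lemma 12 (Latches express $\mathsf N$).** *If $C$ has a latch, then $\{\circ,C\}$ expresses $\circ^d\mathsf N(p,q)$ for some $d$.*

*Proof.* Take $v$ non-empty, and prefix copies of $c$ to arrange that $|r_0|=|r_1|$. Put $\ell=|r_0v|$ and $d=2\ell+|z_0|$. On a ray, call the positions satisfying $p$ *markers*. We define a word indexed by the integers $\le d$.

- If a marker $t$ has no marker in $(t-2\ell,t)$, write $r_bv$ on $[t-\ell,t)$, where $b$ is the value of $q$ at $t$.
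- If a marker $t$ has no marker in $(t,t+2\ell)$, write $r_0v$ on $[t,t+\ell)$.
- Write $z_0$ on $(2\ell,d]$, and write $c$ everywhere else.

These intervals are disjoint. By induction from the right, the suffix starting at a written copy of $r_bv$ is equivalent to $z_b$.

Let $t$ be a marker as in the second clause. The suffix starting at $t+|r_0|$ consists of $v$, some copies of $c$, and then the suffix starting at the word written just before the next marker. If there is no next marker, that last part is $z_0$. So the suffix is in $L_C$ exactly when $\mathsf N(p,q)$ holds at $t$.

For any $t\le0$, the letter at $t+d$ is determined by the part of the ray in $[t,t+d+2\ell]$, including whether and where the ray ends there. Hence there are formulae $\vec\chi$, with $\circ$ as their only temporal connective, that spell our word shifted left by $d$. Using only $\circ$, let $\mathsf{far}$ describe the markers of the second clause. Let $\mathsf{near}$ describe the markers whose next marker is closer than $2\ell$ and satisfies $q$. Then $\circ^d\mathsf N(p,q)$ is equivalent to

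$$\circ^d\mathsf{near}\ \vee\ \big(\circ^d\mathsf{far}\wedge\circ^{|r_0|}C(\vec\chi)\big).\qquad∎$$

We will use the next construction both on the integers and in a canonical model, so we state it abstractly.

**Definition 13 (Marker spaces and summaries).** A *marker space* is a family $\mathcal B$ of sets of points, closed under $\cap$, $\cup$ and $\setminus$, with a partial map $s_m:m\to m$ for each $m\in\mathcal B$. We require that $N(m,x):=s_m^{-1}(x)$ belongs to $\mathcal B$ for all $m,x\in\mathcal B$.

Let $y\in\mathcal B$, and let $P$ be a finite monoid satisfying $\beta^\kappa=\beta^{\kappa+1}$, with $\kappa\ge1$. A *summary* on $y$ assigns to each $m\subseteq y$ in $\mathcal B$ a map $\mathrm{val}_m:m\to P$ whose fibers are in $\mathcal B$. For $m'\subseteq m\subseteq y$, $D=m\setminus m'$ and $t\in m'$, we require the following.

- **Keep.** If $t\notin N(m,D)$, then $\mathrm{val}_{m'}(t)=\mathrm{val}_m(t)$ and $s_{m'}t=s_mt$, where both successors may be undefined.
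- **Power.** If $\mathrm{val}_m$ has constant value $\beta$ on $D$, then $\mathrm{val}_{m'}(t)=\mathrm{val}_m(t)\beta^j$. Here $j\le\kappa$ is greatest such that $s_mt,\dots,s_m^jt$ exist and lie in $D$.
- **Absorb.** Suppose $t\in N(m,D)$, and every $u\in D$ has a successor with $\mathrm{val}_m(u)\,\mathrm{val}_m(s_mu)=\mathrm{val}_m(s_mu)$. Put $m''=m\setminus(D\cap N(m,D))$. Then $t'=s_{m''}t$ exists, lies in $D$, and satisfies $\mathrm{val}_{m'}(t)=\mathrm{val}_m(t)\,\mathrm{val}_m(t')$.

In the *standard* marker space, $\mathcal B$ consists of the sets of integers that are bounded above, and $s_m$ is the successor function of $m$. There, any map $\mathrm{val}_y$ extends to a summary. Let $\mathrm{val}_m(t)$ be the ordered product of the $\mathrm{val}_y(u)$ for $u\in y$ with $t\le u<s_mt$, dropping the upper bound if $t$ is last in $m$. The three requirements describe the deletion of the run of $D$-markers that follows $t$. In Absorb, $t'$ is the last marker of that run.

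**Lemma 14 (Summaries are products).** *For any summary on $y$ and any $m_*\subseteq y$ in $\mathcal B$, each value of $\mathrm{val}_{m_*}$ is a non-empty product of values of $\mathrm{val}_y$. Moreover, each fiber of $\mathrm{val}_{m_*}$ is given by a term in $\cap,\cup,\setminus,N$, applied to $m_*$ and the fibers of $\mathrm{val}_y$. These terms depend only on $P$ and $\kappa$.*

*Proof.* Order the $\mathcal R$-classes of $P$ so that multiplication on the right never leads to an earlier class. We shrink $m$ from $y$ to $m_*$, in one round for each class $R$. At the start of the round for $R$, all points of $m\setminus m_*$ will have values in $R$ or in later classes.

Call $t\in m\setminus m_*$ *active* if its value is in $R$. Call it *absorbed* if $t$ and $s_mt$ are active and $\mathrm{val}_m(t)\,\mathrm{val}_m(s_mt)\in R$. The round first deletes all absorbed points. Then, for each $\beta\in R$ in turn, it deletes all active points of value $\beta$.

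If $\alpha,\beta,\alpha\beta\in R$, then $\alpha\beta=\beta$ by (M2) and (M3). So Absorb applies to the first step, and Power applies to the others. In each step, a surviving point $t$ either falls under Keep, or loses its successor and receives a value in

$$\mathrm{val}_m(t)\,\mathrm{val}_m(s_mt)\,P.$$

For Absorb, this holds because the values of $t'$ and $s_mt$ both lie in $R$. In particular, values are only ever multiplied on the right, so inactive points stay inactive during the round.

Suppose $t$ is not absorbed before a step and is active after it. We claim that its value is unchanged and that it is still not absorbed. If its successor is missing or inactive before the step, Keep gives both claims. Otherwise $\mathrm{val}_m(t)\,\mathrm{val}_m(s_mt)$ lies in a class later than $R$. The successor then cannot be deleted, since $t$ would become inactive, so Keep applies. The product of the two values is only multiplied on the right, so it stays outside $R$.

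Thus no point is absorbed after the first step, and points retain their values for as long as they are active. At the end of the round no active point remains, which prepares the next round. After the last round, $m=m_*$.

In each step, the new values are products of old values. The deleted set and the new fibers are given by fixed terms in $m_*$ and the old fibers. The sequence of steps depends only on $P$. Both assertions follow. ∎

Now suppose that a formula $\nu(p,q)$ of a signature $\mathcal C$ is equivalent to $\circ^d\mathsf N(p,q)$. A *term* is built from formulae of $\mathcal C$ by $\cap,\cup,\setminus$ and $N$. On a ray, each term denotes a set in the standard marker space.

Let $k$ be the largest arity in $\mathcal C\cup\{\bot,\Rightarrow\}$, and let $\Gamma=\{0,1\}^{k+1}$, with coordinates $0,\dots,k$. For each $C\in\mathcal C\cup\{\bot,\Rightarrow\}$, let $\mathrm{Ok}_C\subseteq\Gamma^+$ consist of the words in which coordinate $0$ is everywhere the result of applying $C$ to coordinates $1,2,\dots$, ignoring surplus coordinates. Let $\mathrm{Neg}$ consist of the words whose first letter has $0$ in coordinate $0$. By (M1), one morphism $\eta$ onto a finite aperiodic monoid $M$ recognizes all of these languages. Put $\kappa=|M|$.

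Given sets $\vec x=(x_0,\dots,x_k)$, write $\vec x(u)\in\Gamma$ for the membership vector of a point $u$. In the standard space, $\mathrm{val}_y(u)=\eta(\vec x(u))$ determines a summary. Lemma 14 supplies terms $F_\mu(y,m,\vec x)$ for the fibers of its maps $\mathrm{val}_m$. We adopt the following *laws*.

1. The equations of generalized Boolean algebras, for $\cap,\cup,\setminus$.
2. $N(m,\cdot)$ preserves $\cap,\cup,\setminus$, and $N(m,x)\subseteq N(m,m)\subseteq m$.
3. If $m\subseteq N(m,m)$, then $m=\emptyset$.
4. For $m\subseteq y$, the sets $F_\mu(y,m,\vec x)$ partition $m$. The maps they define satisfy $\mathrm{val}_y(u)=\eta(\vec x(u))$, Keep, Power and Absorb.
5. For formulae $\chi$ and $\gamma=C(\vec\phi)$, with $\vec x_\gamma$ the tuple $(\gamma,\vec\phi)$ padded by $\bot$, we have $\chi\subseteq\top$ and

$$\chi\setminus N(\chi,\chi)\subseteq\bigcup_{\mu\in\eta(\mathrm{Ok}_C)}F_\mu(\top,\chi,\vec x_\gamma),\qquad \neg\gamma\subseteq\bigcup_{\mu\in\eta(\mathrm{Neg})}F_\mu(\top,\neg\gamma,\vec x_\gamma).$$

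Laws 1–4 hold in the standard space. Law 5 holds on every ray, because the summary at the last position of $\chi$ covers the entire remaining trace.

The laws amount to finitely many implications between equations. For law 4, note that $M$ is finite and that "$s_mt$ has value $\mu$" means $t\in N(m,F_\mu(y,m,\vec x))$. Likewise, "$s_{m'}t=s_mt$" means that $N(m',x)$ and $N(m,x)$ agree at $t$, where $x$ is a new variable.

Terms need not be expressible, but they are expressible after a delay. For large $\delta$, define a formula $\tau^{[\delta]}$ as follows. For a formula $\phi$, put $\phi^{[\delta]}=\circ^\delta\phi$. Translate $\cap,\cup,\setminus$ by $\wedge,\vee,\wedge\neg$, and put

$$N(\sigma,\tau)^{[\delta]}=\nu(\sigma^{[\delta-d]},\tau^{[\delta-d]}).$$

On each ray, $\tau^{[\delta]}$ defines the set $\tau$ shifted left by $\delta$.

Our finite Hilbert system consists of:

- a finite axiomatization of propositional logic, and replacement of provable equivalents under each connective;
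- the axioms $\circ\,\omega(p,q)\Leftrightarrow\omega(\circ p,\circ q)$, for $\omega$ each of $p\wedge q$, $p\vee q$, $p\wedge\neg q$ and $\nu$;
- the rule **Back**: from $\neg\circ p$ infer $\neg p$;
- each law, with its set variables read as propositional variables and each equation $\sigma=\tau$ replaced by $\sigma^{[\delta_0]}\Leftrightarrow\tau^{[\delta_0]}$, for one fixed large $\delta_0$.

The system is sound. The commutation axioms hold because the four set operations commute with shifts. Back is admissible because every trace is the tail of a longer one. The translated laws preserve truth everywhere on each ray.

Write $\sigma\approx\tau$ if $\vdash\sigma^{[\delta]}\Leftrightarrow\tau^{[\delta]}$ for all large $\delta$.

**Lemma 15 (Terms form a marker space).** *The terms modulo $\approx$ are isomorphic to the family $\mathcal B$ of a marker space satisfying laws 1–5.*

*Proof.* Replacement makes $\approx$ a congruence. The commutation axioms give $\vdash\tau^{[\delta+1]}\Leftrightarrow\circ\,\tau^{[\delta]}$, by induction on $\tau$. So equivalence at one delay gives equivalence at all larger delays, and law 5 holds.

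For terms $\vec\rho$ and large $\delta$, we also obtain

$$\vdash\ \tau(\vec\rho)^{[\delta_0+\delta]}\Leftrightarrow\tau^{[\delta_0]}\big(\vec\rho^{\,[\delta]}\big).$$

Indeed, at a variable below $j$ occurrences of $N$, the two sides have $\rho^{[\delta_0-jd+\delta]}$ and $\circ^{\delta_0-jd}\rho^{[\delta]}$, which are provably equivalent. Hence the translated rules yield laws 1–4 for arbitrary terms.

By law 1 and Stone representation, we may identify each element with the set of prime filters containing it. For a prime filter $t$ containing $N(m,m)$, put $s_mt=\{x:N(m,x)\in t\}$. By law 2, this is a prime filter containing $m$, and $s_m^{-1}(x)=N(m,x)$. ∎

**Theorem 16 (Completeness).** *If a signature expresses $\circ^d\mathsf N(p,q)$, the system above proves all of its valid formulae.*

*Proof.* Let $\theta$ be unprovable. We build a trace that falsifies it, and may assume that $\theta$ is not a variable. If $\neg\theta\approx\emptyset$, then $\vdash\neg\circ^\delta\neg\theta$ for some $\delta$, and Back gives $\vdash\theta$. So $m_*=\neg\theta$ is non-empty in the space of Lemma 15. By law 3, there is a point $t\in m_*\setminus N(m_*,m_*)$.

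Let $\Phi$ be the set of subformulae of $\theta$ other than variables. For each $\gamma\in\Phi$, law 4 applied to $\vec x_\gamma$ gives a summary $\mathrm{val}^\gamma$ on $\top$. Together these form a summary with values in $M^\Phi$. This is because the hypotheses of Power and Absorb pass to each coordinate, while the number $j$ and the point $t'$ do not depend on the coordinate.

Apply Lemma 14 to $M^\Phi$. It gives one sequence of points $u_1,\dots,u_r$ such that

$$\mathrm{val}^\gamma_{m_*}(t)=\eta\big(\vec x_\gamma(u_1)\cdots\vec x_\gamma(u_r)\big)\qquad\text{for every }\gamma\in\Phi.$$

By law 5, the word on the right is in $\mathrm{Ok}_C$ when $\gamma=C(\vec\phi)$. When $\gamma=\theta$, it is also in $\mathrm{Neg}$.

Define a trace of length $r$ by making $p$ true at $i$ iff $u_i\in p$. By induction, using membership in $\mathrm{Ok}_C$, each subformula $\gamma$ holds at $i$ iff $u_i\in\gamma$. Membership in $\mathrm{Neg}$ says that $\theta$ fails at position $1$. ∎

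This completes the proof of Theorem 1.

### 4.3. Consequences

**Corollary 17 (More patterns do not help).** *Let $\mathcal C$ consist of $\circ$ and finitely many connectives of the form $\Box\psi$, with $\psi$ in LTLf. If $\mathcal C$ expresses $\mathsf G$, then it is not finitely axiomatizable.*

*Proof.* A latch for $\circ$ would give $z_0\equiv ccz_0\equiv ccz_1\equiv z_1$, which is impossible. A latch for $\Box\psi$, with $v$ non-empty, would put $vr_1vz_0$ in its language. That language is closed under non-empty suffixes, so it would also contain $vz_0$. Now apply Theorem 11. ∎

**Corollary 18 (Alternate response).** *The logic of $\circ$ and $\mathsf{AR}(p,q)=\Box(p\Rightarrow\circ(\neg p\ \mathcal U\,q))$ is not finitely axiomatizable.*

*Proof.* We express $\mathsf G$. First, $\Box\phi$ is $\mathsf{AR}(\neg\phi,\bot)$. Put $\mathsf{wait}=q\wedge\neg r$ and $\mathsf{bad}=\neg q\wedge\neg r$. Then $\mathsf G(p,q,r)$ fails iff there are $t\le t'$ with $p$ at $t$, $\mathsf{wait}$ on $[t,t')$, $\mathsf{bad}$ at $t'$, and no $p$ in $(t,t')$. Failures with $t'\le t+1$ can be excluded using $\Box$ and $\circ$. The others are exactly the failures of

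$$\mathsf{AR}\big(\mathsf{wait}\wedge\neg\mathsf{end}\wedge(p\vee\circ\,\mathsf{bad}),\ \ \neg\mathsf{wait}\vee p\vee\mathsf{end}\big).\qquad∎$$

**Corollary 19 (Finiteness cannot always be injected).** *There is an LTL-definable connective $H$ such that the logic of $\circ$ and $H$ is finitely axiomatizable on infinite traces but not on finite traces.*

*Proof.* Put $H(p,q,r)=(p\Rightarrow q\,\mathcal W\,r)\wedge(\Diamond\mathsf{end}\Rightarrow\mathsf G(p,q,r))$. On finite traces, $H$ is $\mathsf G$. On infinite traces, $H(\top,q,r)$ is weak until. There we can use a finite system for LTL [8, 13], together with replacement rules and the axiom $H(p,q,r)\Leftrightarrow(p\Rightarrow H(\top,q,r))$. ∎

This last connective deliberately tests whether time ends. It shows that a general transfer theorem needs some hypothesis relating the finite and infinite meanings of the connectives.

## 5. Decision procedure

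**Corollary 20 (The dichotomy is effective).** *Given the defining formulae of a signature that expresses $\mathsf G$, one can decide whether its logic is finitely axiomatizable and, if so, compute a finite system.*

*Proof.* For each connective, compute the minimal automaton of the reversal of $L_C$. Its states are the $\equiv$-classes. The conditions of Definition 3 depend only on the letter $c$, the states of $z_0$ and $z_1$, and the transformations induced by $r_0$, $r_1$ and $v$. There are finitely many choices to check. If a latch is found, every construction needed to write down the system of Section 4.2 is effective. ∎

We make no claim of efficiency, and the resulting system may be very large.

## 6. Discussion

Finite axiomatizability is lost and then regained along the chain

$$\{\circ,\Box\},\qquad\{\circ,\mathsf G\},\qquad\{\circ,\Box,\mathsf N\},\qquad\{\circ,\mathcal W\},$$

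in which each signature expresses its predecessor. The proof in [2] specializes to the first, Corollary 17 rules out the second, and Theorem 16 covers the last two. The first has no latch, so Theorem 1 needs its assumption about $\mathsf G$.

The threshold lies strictly below full LTLf. Consider a ray on which events $a$ and $b$ alternate, separated by long blank stretches. Far enough to the left, a formula of depth $j$ in $\{\circ,\Box,\mathsf N\}$ takes a single value on all positions more than $j$ steps before the next event. This follows by induction: $\Box$-formulae are eventually constant, and at such positions $\mathsf N$ is either false or looks one step ahead. The formula $\neg b\,\mathcal W\,a$ takes both values there.

We have not classified signatures that fail to express $\mathsf G$, nor treated connectives that count modulo a number. Our complete systems also use Back, which preserves validity but not truth throughout a single finite trace. We do not know when that rule can be dispensed with.
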